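# Cross-Validated Density Estimation in High Dimensions: A Sharp Threshold

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

We study the kernel estimator of a $d$-dimensional density when each coordinate has its own bandwidth and all of them are chosen by least-squares cross-validation. Greedy methods such as the rodeo were introduced because this search is expensive. We ask whether it would succeed if it were free. For the Gaussian kernel on the periodic unit cube there is a sharp threshold at $d=\gamma\log n$, where $\gamma\approx4.67$ is given by a one-dimensional variational formula. Below the threshold, cross-validation is asymptotically as good as the best bandwidth. Above it, the integrated squared error tends to infinity like a power of $n$, even if only one variable is relevant. The threshold does not depend on the smoothness or sparsity of the density, and the failure is caused by a single pair of observations. Bounding the variance of the candidate estimators does not repair it. Bounding the height of the kernel does, and cross-validation then tolerates $\exp(n^{1/11})$ irrelevant variables.

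**Keywords:** kernel density estimation, cross-validation, irrelevant variables, high dimensionality, phase transition

## 1 Introduction

Suppose that we observe $n$ independent points from a density $f$ on the $d$-dimensional unit cube. Liu, Lafferty and Wasserman [1] consider densities that differ from a baseline only through a few coordinates. With the uniform baseline their model is

$$f(x)=g(x_R),\qquad R\subset\{1,\dots,d\},\quad |R|=r. \tag{1}$$

If $g$ has two derivatives, a kernel estimator with small bandwidths in $R$ and infinite bandwidths elsewhere has risk $O(n^{-4/(4+r)})$, whatever the value of $d$. The problem is to find these bandwidths. In [1], cross-validation is set aside for its computational cost and replaced by a greedy search, the rodeo. The regression rodeo is analyzed for $d=O(\log n/\log\log n)$ by Lafferty and Wasserman [2], and an adaptive version for densities is given by Nguyen, Lacour and Rivoirard [3].

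This raises a question about the method that was set aside. *With unlimited computation, how many bandwidths can cross-validation choose?*

The known results are encouraging. Stone [4] proved that least-squares cross-validation over all bandwidth vectors is asymptotically optimal for fixed $d$, when the density and its marginals are bounded. Hall, Racine and Li [5] showed, for conditional densities and fixed $d$, that it smooths out irrelevant variables. The closest nonasymptotic results are the oracle inequalities of Lerasle, Magalhães and Reynaud-Bouret [6], for an essentially equivalent criterion, and those for penalized comparison to overfitting [7, 8]. They concern finite families of kernels of height $O(n)$. Their remainders depend on the size of the family and on kernel constants, which for product kernels can grow exponentially with $d$. They do not say whether cross-validation eventually fails.

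Counting parameters suggests that $d$ could be a power of $n$. We show that the limit is logarithmic, and we find its constant. If $d\le(\gamma-\epsilon)\log n$, then Stone's conclusion holds, with no restriction on the bandwidths. If $d\ge(\gamma+\epsilon)\log n$, then the loss of the cross-validated estimator diverges. We also show that the height condition of [6, 7, 8], which looks like a technical convenience, is decisive. Under model (1) it raises the admissible dimension from $\log n$ to the exponential of a power of $n$.

Two related phenomena are known. Cross-validation degenerates on rounded data with many ties [9]. Our data are continuous, and one pair is enough. Biroli and Mézard [10] show that, for $d$ proportional to $\log n$ and a small fixed scalar bandwidth, a kernel estimate is dominated by its largest terms. Here an extreme term dominates the selection criterion, because the bandwidths adapt to it.

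Section 2 defines the estimator and the constant $\gamma$. Section 3 describes two restricted searches, and Section 4 gives examples. The theorems are stated in Section 5 and discussed in Section 6. The appendices contain the proofs.

## 2 The Cross-Validation Criterion

### 2.1 The Kernel Estimator

We identify opposite faces of the cube, so that the data lie in $\mathbb T^d=(\mathbb R/\mathbb Z)^d$ and the uniform baseline is reproduced without boundary bias. The periodic Gaussian kernel with bandwidth $h\in(0,\infty]$ is

$$k_h(t)=\sum_{m\in\mathbb Z}\frac{e^{-(t+m)^2/2h^2}}{\sqrt{2\pi}\,h}=1+2\sum_{m\ge1}w^{m^2}\cos m\theta,\qquad w=e^{-2\pi^2h^2},\quad\theta=2\pi t. \tag{2}$$

The value $h=\infty$ gives $k_h=1$ and removes the coordinate. Let $v_h=\int k_h^2=1+2\sum_{m\ge1}w^{2m^2}$. For $H=(h_1,\dots,h_d)$, put

$$K_H(x)=\prod_{j=1}^dk_{h_j}(x_j),\qquad V_H=\prod_{j=1}^dv_{h_j},\qquad \widehat f_H(x)=\frac1n\sum_{i=1}^nK_H(x-X_i).$$

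The loss is $\mathrm{ISE}(H)=\|\widehat f_H-f\|^2$, where $\|\cdot\|$ is the $L_2$ norm. Cross-validation selects a minimizer $\widehat H$ over $(0,\infty]^d$ of

$$\mathrm{CV}(H)=\|\widehat f_H\|^2-\frac2{n(n-1)}\sum_{i\ne l}K_H(X_i-X_l). \tag{3}$$

A minimizer exists almost surely (Appendix A). With $f_H=K_H*f$, we compare both quantities with

$$\mathcal R(H)=\|f_H-f\|^2+V_H/n,$$

which equals the risk up to $O(1/n)$ when $f$ is bounded.

### 2.2 The Effect of a Single Pair

Let $Q_H=\max_{i\neq l}K_H(X_i-X_l)$. The pair attaining this maximum lowers (3) by about $4Q_H/n^2$, while the variance raises it by $V_H/n$. One pair therefore outweighs the whole variance when $Q_H/V_H\gg n$. For a given pair, this ratio can be maximized one coordinate at a time. Define

$$\rho(t)=\sup_{0<h\le\infty}\frac{k_h(t)}{v_h},\qquad\Lambda(\lambda)=\log\int_{\mathbb T}\rho(t)^\lambda dt,\qquad\gamma=\max_{\lambda>2}\frac{\lambda-2}{\Lambda(\lambda)}. \tag{4}$$

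We have $1\le\rho\le\sqrt2$. A coordinate in which the two points are close contributes a gain, and one in which they are far apart is removed at no cost. The constant $\gamma$ is the value of $d/\log n$ at which the largest of the products $\prod_j\rho(X_{ij}-X_{lj})$ reaches $n$.

Three things must be shown to turn this into a theorem. No other overfitting may occur earlier. The gain from the pair must also outweigh the bias, since the bandwidth that suits the pair ignores $f$. Finally, the actual minimizer of (3) must itself have a large loss.

## 3 Restricted Versions

A natural precaution is to exclude very small bandwidths. Let $\widehat H_{\rm var}$ and $\widehat H_{\rm peak}$ minimize (3) over

$$\mathcal H_{\rm var}=\{H:V_H\le n\}\qquad\text{and}\qquad\mathcal H_{\rm peak}=\{H:K_H(0)\le n\},$$

respectively. Since $V_H\le K_H(0)\le2^{d/2}V_H$, the two restrictions agree up to a constant in fixed dimension. In high dimensions they differ. For small $w_j$,

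$$\log V_H\approx2\sum_jw_j^2,\qquad\log K_H(0)\approx2\sum_jw_j.$$

Thus the first is a ridge constraint on the vector $(w_j)$, and the second is a lasso constraint.

## 4 Examples

**Example 1** (The value of $\gamma$). The function $\rho$ equals one for $90^\circ\le\theta\le180^\circ$. Maximizing (4) numerically gives the following values.

| $\theta$ | 5° | 15° | 25° | 35° | 45° | 55° | 65° | 75° | 85° |
|---|---|---|---|---|---|---|---|---|---|
| $\rho$ | 1.409 | 1.379 | 1.331 | 1.272 | 1.207 | 1.142 | 1.081 | 1.032 | 1.004 |

The midpoint rule gives $\gamma\approx4.67$, attained near $\lambda=6.8$. So $\gamma\log n$ is about $22$ for $n=100$ and about $65$ for $n=10^6$. These figures only indicate the scale of an asymptotic result. The proofs use the definition (4), not its numerical value.

**Example 2** (One relevant variable). Let $f(x)=1+\frac12\cos2\pi x_1$, whose best risk has order $n^{-4/5}$ in every dimension. The theorems below give the following behavior of the loss.

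| Search | Dimension | Loss |
|---|---|---|
| unrestricted | $d\le(\gamma-\epsilon)\log n$ | asymptotically optimal |
| unrestricted | $d\ge(\gamma+\epsilon)\log n$ | at least $n^{c_0}$, with $c_0>0$ |
| $\mathcal H_{\rm var}$ | $\log n\ll d\le\log^2n$ | at least $n^{-o(1)}$ |
| $\mathcal H_{\rm peak}$ | $d\le\exp(n^{1/11})$ | asymptotically optimal |

## 5 Asymptotic Properties

Both $d$ and $f$ may depend on $n$. We write "w.h.p." for "with probability tending to one". The letters $c$ and $C$ denote positive constants that do not depend on $n$, $d$ or $H$.

**Assumption 1 (A1)** *Boundedness: $\|f\|_\infty\le L$ for a fixed $L$.*

**Assumption 2 (A2)** *Separation from the baseline: $\|f-1\|\ge1/L$.*

Both hold under (1) for any fixed, bounded, nonconstant $g$.

Let $\nu(\phi)=n^{-1}\sum_i\phi(X_i)-\int\phi f$. For a bounded even function $G$, define $U(G)$ and its degenerate part $W(G)$ by

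$$U(G)=\frac1{n(n-1)}\sum_{i\ne l}G(X_i-X_l)=\langle G*f,f\rangle+2\nu(G*f)+W(G). \tag{5}$$

The variable $Z=\|f\|^2+2\nu(f)$ does not depend on $H$, and $|Z|\le3L$.

**Lemma 1** *Assume* A1. *For fixed $G$ and $x\ge1$, with probability at least $1-6e^{-x}$,*

$$|W(G)|\le C\left(\frac{x\|G\|}n+\frac{x^2\|G\|_\infty}{n^2}\right).$$

**Lemma 2** *Assume* A1–A2. *Then $\inf_H\mathcal R(H)\ge cn^{-4/5}$. If also $d\le\log^2n$, there is a sequence $\epsilon_n\to0$ such that w.h.p., for all $H\in(0,\infty]^d$,*

$$|\nu(f_H-f)|+|\nu(f_{\sqrt2H}-f_H)|\le\epsilon_n\mathcal R(H), \tag{6}$$

$$|\mathrm{ISE}(H)-\mathcal R(H)|\le\epsilon_n\mathcal R(H), \tag{7}$$

$$|\mathrm{CV}(H)+Z-\mathcal R(H)|\le\epsilon_n\mathcal R(H)+(\log n)^{13}Q_H/n^2. \tag{8}$$

For $t\neq0$, let $h(t)$ be the smallest bandwidth attaining $\rho(t)$.

**Lemma 3** *For every $\lambda\ge2$,*

$$\int\rho(t)^\lambda\log v_{h(t)}\,dt>\int\rho(t)^\lambda\log\rho(t)\,dt.$$

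**Lemma 4** *There is an absolute constant $\kappa>0$ with the following property. If* A1 *holds and $d/\log n\to\alpha\in(\gamma,\infty)$, then for some $\delta>0$ there is w.h.p. a bandwidth $H$ with*

$$V_H\ge n^{1+\kappa},\qquad Q_H\ge n^{1+\delta}V_H.$$

Lemma 3 is the reason the threshold does not depend on $f$. It implies that, by the time a pair outweighs the variance, the variance already exceeds every possible squared bias.

**Theorem 1** *Assume* A1–A2.

*(a) If $\limsup d/\log n<\gamma$, then*

$$\frac{\mathrm{ISE}(\widehat H)}{\inf_H\mathrm{ISE}(H)}\longrightarrow1\quad\text{in probability.}$$

*(b) There is an absolute constant $c_0>0$ such that, if $\liminf d/\log n>\gamma$, then*

$$\mathbf P\big(\mathrm{ISE}(\widehat H)\ge n^{c_0}\big)\longrightarrow1.$$

Failure in logarithmic dimension is not special to the Gaussian kernel.

**Theorem 2** *Assume* A1. *Replace the Gaussian density in the periodization (2) by any continuous, even probability density $K$ that is nonincreasing on $[0,\infty)$. There is a constant $C_K$ such that, if $d\ge C_K\log n$, then $\mathrm{ISE}(\widehat H)\ge e^{d/C_K}$ w.h.p.*

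For the restricted searches we return to the Gaussian kernel.

**Theorem 3** *Let $f$ satisfy (1), where $r$ and the bounded, nonconstant density $g$ are fixed.*

*(a) If $d/\log n\to\infty$ and $d\le\log^2n$, then for every $\epsilon>0$, $\mathrm{ISE}(\widehat H_{\rm var})\ge n^{-\epsilon}$ w.h.p.*

*(b) If $(\log n)^8\log^2(nd)=o(n\inf_H\mathcal R(H))$, and in particular if $\log d\le n^{1/11}$, then*

$$\frac{\mathrm{ISE}(\widehat H_{\rm peak})}{\inf_{H\in(0,\infty]^d}\mathrm{ISE}(H)}\longrightarrow1\quad\text{in probability.}$$

When $g\in C^2(\mathbb T^r)$, Theorems 1(a) and 3(b) give the rate $n^{-4/(4+r)}$ with no logarithmic factor.

## 6 Conclusions

Computation is not the only obstacle to cross-validating one bandwidth per coordinate. Up to $\gamma\log n$ dimensions the exhaustive search is asymptotically optimal. Beyond that point it fits two observations and its loss diverges, so a successful method must avoid the global minimum of the criterion. A bound on the height of the kernel is enough to do so.

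The value of $\gamma$ belongs to the periodic Gaussian kernel, and other boundary corrections may give other constants. We have not treated the critical case $d/\log n\to\gamma$. It would also be interesting to know the limit for likelihood cross-validation, where the logarithm damps the contribution of any one pair.

## A Properties of the Periodic Gaussian Kernel

For $|t|\le1/2$, put $\tau=2|t|$, $y=1/(4h^2)=\pi^2/(2\log(1/w))$ and $q=e^{-y}$. Since $v_h=k_{\sqrt2h}(0)$, the first series in (2) gives

$$k_h(t)=\sqrt{2y/\pi}\;q^{\tau^2/2}N,\qquad v_h=\sqrt{y/\pi}\;D,\qquad N=\sum_{m\in\mathbb Z}q^{2m^2+2m\tau},\quad D=\sum_{m\in\mathbb Z}q^{m^2}. \tag{9}$$

Hence $k_h(0)<\sqrt2\,v_h$, and $k_h(0)/v_h\to\sqrt2$ as $h\to0$. Jacobi's product formula

$$k_h(t)=\prod_{m\ge1}(1-w^{2m})(1+2w^{2m-1}\cos\theta+w^{4m-2})$$

shows that $k_h$, and therefore $\rho$, is nonincreasing in $|t|$. For $|t|\ge1/4$ we have $k_h(t)\le1-2w^4+2w^{16}-\dots\le1$, so $\rho(t)=1$ and $h(t)=\infty$.

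For $t\ne0$, $k_h(t)/v_h\to0$ as $h\to0$. Thus $\rho(t)$ is attained and is less than $\sqrt2$. The same limit, with the bound $\mathrm{CV}(H)\ge V_H(1/n-2Q_H/V_H)$, shows that almost surely $\mathrm{CV}(H)\to\infty$ as $\min_jh_j\to0$. So $\widehat H$ exists. This argument also applies to the kernels of Theorem 2.

Finally, $\Lambda(\lambda)=\frac\lambda2\log2+\log\int(\rho/\sqrt2)^\lambda$. The last term tends to $-\infty$. It is $o(\lambda)$, because $\rho(t)\to\sqrt2$ as $t\to0$. Therefore $(\lambda-2)/\Lambda(\lambda)$ tends to $2/\log2$ from above. It vanishes at $\lambda=2$, so its maximum is attained at some $\lambda_*\in(2,\infty)$, where

$$\Lambda(\lambda_*)=(\lambda_*-2)/\gamma,\qquad\Lambda'(\lambda_*)=1/\gamma. \tag{10}$$

## B Proofs

**Proof of Lemma 1.** We use the inequality of Giné, Latała and Zinn [11], in the form of [6, Proposition 2.2]. Let $u$ be bounded and symmetric with $\mathbf Eu(z,X_1)=0$ for all $z$, and let $\sigma^2=\sup_z\mathbf Eu(z,X_1)^2$. After bounding the operator norm by the $L_2$ norm, the inequality states that, with probability at least $1-6e^{-x}$,

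$$\Big|\sum_{i\ne l}u(X_i,X_l)\Big|\le C\big(n\sigma\sqrt x+n\sigma x+\sqrt n\,\sigma x^{3/2}+\|u\|_\infty x^2\big).$$

Take $u(a,b)=G(a-b)-G*f(a)-G*f(b)+\langle G*f,f\rangle$. Then $\sigma\le4\sqrt L\|G\|$ and $\|u\|_\infty\le4\|G\|_\infty$. This proves the lemma for $x\le n$. For $x>n$, use $|W(G)|\le4\|G\|_\infty$. ■

**Proof of Lemma 2.** Let $h=\min_jh_j$. Every nonconstant Fourier coefficient of $K_H$ lies in $[0,e^{-2\pi^2h^2}]$. By A2 and (9),

$$\mathcal R(H)\ge L^{-2}\big(1-e^{-2\pi^2h^2}\big)^2+\frac1{2\sqrt\pi\,nh}\ge cn^{-4/5}.$$

Since $K_H*K_H=K_{\sqrt2H}$, we have $\|\widehat f_H\|^2=V_H/n+(1-1/n)U(K_{\sqrt2H})$. Applying (5) gives

$$\mathrm{ISE}(H)=\mathcal R(H)+2\nu(f_{\sqrt2H}-f_H)+(1-1/n)W(K_{\sqrt2H})+O(1/n), \tag{11}$$

$$\mathrm{CV}(H)+Z=\mathrm{ISE}(H)-2\nu(f_H-f)-2W(K_H). \tag{12}$$

It remains to bound the $\nu$ and $W$ terms.

*Very small bandwidths.* W.h.p., $|X_{ij}-X_{lj}|\ge n^{-3}$ for all $j$ and all $i\neq l$. On this event, if $\min_jh_j<n^{-4}$, then (9) shows that $U(K_H)$ and $U(K_{\sqrt2H})$ are at most $C2^{d/2}e^{-n^2/4}V_H$. The inner products and the $\nu$ terms are $O(1)$, while $\mathcal R(H)\ge V_H/n\ge cn^3$. So (6)–(8) hold for these $H$.

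*Discretization.* For $h\ge n^{-4}$, both $k_h$ and $\partial k_h/\partial w$ are bounded by $n^C$. Hence a grid of $\exp(Cd^2\log n)$ values of $H$ approximates every remaining $K_H$ and $K_{\sqrt2H}$ within $n^{-2}$ in the supremum norm. All the quantities in (6)–(8) then change by $O(n^{-2})$, so it suffices to treat the grid. Put $x=\log^6n$, which permits a union bound over $O(d)$ events for each grid point.

*The regular terms.* The functions $f_H-f$ and $f_{\sqrt2H}-f_H=K_H*(f_H-f)$ are bounded by $L$ and have squared norm at most $\mathcal R(H)$. By Bernstein's inequality, the left side of (6) is at most $C(\sqrt{x\mathcal R(H)/n}+x/n)$. Also $\|K_{\sqrt2H}\|^2\le\|K_{\sqrt2H}\|_\infty=V_H$, so Lemma 1 gives

$$|W(K_{\sqrt2H})|\le C\big(x\sqrt{V_H}/n+x^2V_H/n^2\big).$$

Since $\sqrt{V_H}/n\le\sqrt{\mathcal R(H)/n}\le Cn^{-1/10}\mathcal R(H)$, we obtain (6) and (7).

*The term $W(K_H)$.* Apply Lemma 1 to $\min(K_H,T)$ for each of the levels $T=2^mn^{9/10}V_H$, $0\le m\le d$. Choose the smallest level with $T\ge Q_H$. It exists because $Q_H\le2^{d/2}V_H$, and it satisfies $T\le n^{9/10}V_H+2Q_H$.

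The remainder $G=(K_H-T)_+$ has $U(G)=0$ and $\int G\le V_H/T\le n^{-9/10}$. By (5), $|W(G)|\le3Ln^{-9/10}$. Therefore

$$|W(K_H)|\le C\left(\frac{x\sqrt{V_H}}n+x^2n^{-1/10}\frac{V_H}n+n^{-9/10}+\frac{x^2Q_H}{n^2}\right).$$

The first three terms are $o(\mathcal R(H))$ uniformly in $H$, which proves (8). ■

**Proof of Lemma 3.** We work with $\tau\in(0,1]$, so that $\theta=\pi\tau$. Write $k,v$ for $k_h(t),v_h$, and let primes denote derivatives in $w$. Put $\ell(\tau)=\log(\rho/v)$ at $h=h(t)$. We must show that $\int_0^1\rho^\lambda\ell\,d\tau<0$.

For $\tau\ge1/2$ we have $\ell=0$. For $\tau<1/2$, the ratio $k/v$ has derivative $2\cos\theta>0$ at $w=0$. The maximizer is therefore interior and satisfies

$$k=\rho v,\qquad k'=\rho v'. \tag{13}$$

*Step 1: $\ell\le0.041$ for $\tau\le1/4$.* Here $\cos\theta\ge1/\sqrt2$ and $\cos2\theta\ge0$. For $w\le0.285$, (2) gives

$$\tfrac12k'\ge\cos\theta-10w^8,\quad k\le1+2w\cos\theta+2.01w^4,\quad v\ge1+2w^2,\quad\tfrac12v'\le2w+9w^7.$$

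Hence

$$\tfrac12(k'v-kv')\ge(1-2w^2)\cos\theta-2w-6w^5>0.$$

So the maximizer has $w>0.285$, which implies $y>3.93$ and $q<0.02$.

Put $e_m=2m^2+2m\tau$. By (9), stationarity in $y$ reads

$$\frac{\tau^2}2=\frac1D\sum_mm^2q^{m^2}-\frac1N\sum_me_mq^{e_m}.$$

The functions $q^e$ and $eq^e$ are convex for $e\ge1$. Pairing $m$ with $-m$ shows that $N$ and $\sum e_mq^{e_m}$ are largest at $\tau=1/4$. This gives $N-1\le1.03q^{3/2}$ and $\sum e_mq^{e_m}\le1.6q^{3/2}$. The first term above is at least $(D-1)/D$, so

$$\frac{\tau^2}2\ge\frac{2q}{1+2q}-1.6q^{3/2}\ge1.69q. \tag{14}$$

Using $2\log D\ge3.92q$ and $\log N\le0.15q$, we get

$$\ell=\tfrac12\log\frac{2\pi}y-\frac{\tau^2y}2+\log N-2\log D\le F(y):=\tfrac12\log\frac{2\pi}y-(1.69y+3.77)e^{-y}. \tag{15}$$

The function $2y\,dF/dy=2y(1.69y+2.08)e^{-y}-1$ is decreasing for $y\ge2$. It lies in $(0,0.03)$ at $y=4.4$ and is negative at $y=4.5$. Since $F(4.4)<0.0406$, it follows that $F\le0.0406+0.1\cdot0.03/8.8<0.041$.

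*Step 2: small $\tau$.* Let $\tau_0=\sqrt{3.8}\,e^{-\pi}=0.0842\ldots$ For $\tau\le\tau_0$, (14) gives $q\le0.0022$. The first inequality in (14) then improves to $\tau^2\ge3.8q$, that is, $y\ge2\pi+2\log(\tau_0/\tau)$. By (15), $\ell\le0$ on this range. Substituting $\tau=\tau_0e^{-s}$, integrating by parts and using Jensen's inequality,

$$-\int_0^{\tau_0}\ell\,d\tau\ge\frac{\tau_0}2\int_0^\infty e^{-s}\log\Big(1+\frac s\pi\Big)ds=\frac{\tau_0}2\int_0^\infty\frac{e^{-s}}{\pi+s}\,ds\ge\frac{\tau_0}{2(\pi+1)}>0.0101.$$

*Step 3: $1/4\le\tau<1/2$.* Suppose that $\ell>0$. Then $1+2w^2\le v<\rho\le\sqrt2$, so $w<0.46$. Both $\cos2\theta$ and $\cos3\theta$ are nonpositive, and one of them is below $-0.7$. Hence

$$\sum_{m\ge2}m^2w^{m^2-1}\cos m\theta\le-6.3w^8+17w^{15}\le0.$$

Now (13) gives $\cos\theta\ge2w\rho\ge2w(1+2w^2)$, and so $w<0.3$. For such $w$,

$$k-wk'\le1-(6\cos2\theta-0.05)w^4,\qquad v(v-wv')\ge1-4.15w^4\ge\rho^{-2}.$$

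By (13), $\rho/v=(k-wk')/\{v(v-wv')\}$. Since $\ell\le\rho/v-1$,

$$\rho^2\ell\le(\rho w)^4(4.2-6\cos2\theta)\le\tfrac1{16}\cos^4\theta\,(10.2-12\cos^2\theta).$$

The right side is nonnegative, so it bounds $\rho^2\ell_+$ on the whole range. Integration gives

$$\int_{1/4}^{1/2}\rho^2\ell_+\,d\tau\le\frac1{16\pi}\left\{10.2\Big(\frac{3\pi}{32}-\frac14\Big)-12\Big(\frac{5\pi}{64}-\frac{11}{48}\Big)\right\}<0.0052.$$

*Step 4.* Let $\rho_0$ be the value of $\rho$ at $\tau_0$. Taking $w=0.45$ there gives $k>1.939$ and $v<1.409$, so $\rho_0^2>1.89$. The weight $(\rho/\rho_0)^\lambda$ is at least one for $\tau\le\tau_0$, and at most $\min(1,\rho^2/1.89)$ for $\tau\ge\tau_0$. Therefore

$$\rho_0^{-\lambda}\int_0^1\rho^\lambda\ell\,d\tau\le-0.0101+0.041\cdot0.166+\frac{0.0052}{1.89}<0.\qquad■$$

**Proof of Lemma 4.** Consider the tilted density $p=\rho^{\lambda_*}e^{-\Lambda(\lambda_*)}$. By (10),

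$$\int p\log\rho=\frac1\gamma,\qquad\int p\log p=\frac2\gamma.$$

Let $\psi(t)=\min(\log v_{h(t)},M)\ge0$. By Lemma 3 and monotone convergence, we can fix $M$ so that $\int p\psi=(1+3\kappa)/\gamma$ with $\kappa>0$. These constants are absolute.

Since $\alpha>\gamma$ and $\int\log\rho>0$, we can choose $\beta<1$ close to one and $\delta>0$ such that

$$\beta(1+3\kappa)>1+2\kappa,\qquad\beta+(\alpha-\beta\gamma)\int\log\rho>1+2\delta.$$

Define

$$A=\Big\{z\in\mathbb T^d:\ \sum_j\log\rho(z_j)\ge(1+2\delta)\log n,\quad\sum_j\psi(z_j)\ge(1+2\kappa)\log n\Big\}.$$

Draw the first $\lfloor\beta\gamma\log n\rfloor$ coordinates of $z$ from $p$ and the others uniformly, all independently. By the law of large numbers, w.h.p. $z\in A$ and the density of this law at $z$ is $n^{2\beta+o(1)}$. Hence the Lebesgue measure of $A$ is at least $n^{-2\beta-o(1)}$.

Let $Y_1,\dots,Y_n$ be independent uniform points, and let $J$ count the pairs $i<l$ with $Y_i-Y_l\in A$. These differences are uniform and pairwise independent. Thus $\mathrm{Var}\,J\le\mathbf EJ$ and $\mathbf EJ\to\infty$, so $J/\mathbf EJ\to1$ in probability.

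To pass to the sample we use Marton's coupling inequality [12]. It states that a density $f$ on $\mathbb T^d$ can be coupled with the uniform law so that the expected number of differing coordinates is at most $(\frac d2\int f\log f)^{1/2}$. By A1 this is $O(\sqrt d)$. Take $(X_i,Y_i)$ to be independent copies of this coupling.

Call $i$ *bad* if $X_i$ and $Y_i$ differ in more than $d^{2/3}$ coordinates. This has probability $o(1)$. Given $(X_i,Y_i)$, the difference $Y_i-Y_l$ is still uniform. The expected number of pairs counted by $J$ that contain a bad index is therefore $o(\mathbf EJ)$. So w.h.p. some counted pair $(i,l)$ has no bad index.

Since $\log\rho$ and $\psi$ are bounded, replacing $Y_i-Y_l$ by $X_i-X_l$ changes the two sums in $A$ by $O(d^{2/3})=o(\log n)$. The bandwidths $h_j=h(X_{ij}-X_{lj})$ then have the required properties. ■

**Proof of Theorem 1.** (a) Each difference $X_i-X_l$ has density at most $L$. By Markov's inequality,

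$$\mathbf P\Big(\max_{i\ne l}\prod_j\rho(X_{ij}-X_{lj})>n^{1-\epsilon}\Big)\le Ln^{2-\lambda_*(1-\epsilon)}e^{d\Lambda(\lambda_*)}.$$

By (10), this tends to zero for small $\epsilon>0$. Hence w.h.p. $Q_H/n^2\le n^{-\epsilon}V_H/n$ for all $H$. By (7) and (8), both $\mathrm{ISE}(H)$ and $\mathrm{CV}(H)+Z$ equal $(1+o(1))\mathcal R(H)$ uniformly in $H$. This proves (a).

(b) We take $c_0=\kappa/5$. Passing to subsequences, we may assume that $d/\log n\to\alpha\in(\gamma,\infty]$. The case $\alpha=\infty$ follows from Theorem 2, which is proved independently below. Let $\alpha<\infty$, and work on the events of Lemmas 2 and 4.

By (7), $\|\widehat f_H\|^2\le C(1+V_H/n)$. Keeping one pair in (3) gives

$$\mathrm{CV}(H)\le C(1+V_H/n)-4Q_H/n^2\qquad\text{for all }H. \tag{16}$$

At the bandwidth of Lemma 4 this is at most $-n^\kappa$. So $\Gamma:=-\mathrm{CV}(\widehat H)\ge n^\kappa$, and (8) implies

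$$Q_{\widehat H}\ge\frac{n^2\Gamma}{2(\log n)^{13}}. \tag{17}$$

Suppose that $V_{\widehat H}\le n^{1+\kappa/4}$. We will construct a bandwidth with a smaller criterion. Let $z$ be the difference attaining $Q_{\widehat H}$. By (17),

$$\prod_j\frac{k_{\widehat h_j}(z_j)}{v_{\widehat h_j}^2}\ge n^{\kappa/3}.$$

Each factor is at most $\sqrt2$, and $d=O(\log n)$. Hence, for a small constant $\eta\in(0,\kappa/4)$, at least $\eta\log n$ factors are at least $e^\eta$.

Consider the set of $(w,\theta)$ on which $k\ge e^\eta v^2$. There $v\le\sqrt2$ and $k\ge e^\eta$, so the set is compact and has $0<w<0.46$. Also $k-1\ge v^2-1\ge4w^2$, so that

$$w\frac{\partial k}{\partial w}=k-1+2\sum_{m\ge2}(m^2-1)w^{m^2}\cos m\theta\ge4w^2-7w^4>0.$$

By compactness, there are constants $s\in(0,0.04)$ and $\eta'>0$ such that, everywhere on this set, replacing $w$ by $w+s$ multiplies $k$ by at least $e^{\eta'}$. It multiplies $v$ by at most $2$, since $w+s<1/2$.

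Make this replacement in $\lceil\eta\log n\rceil$ of the coordinates found above, and call the result $H'$. Then $V_{H'}\le n^{1+\kappa/2}$ and $Q_{H'}\ge n^{\eta\eta'}Q_{\widehat H}$. By (16) and (17), for large $n$,

$$\mathrm{CV}(H')\le Cn^{\kappa/2}-\frac{2n^{\eta\eta'}}{(\log n)^{13}}\Gamma<-\Gamma.$$

This contradicts the definition of $\widehat H$. Hence $V_{\widehat H}>n^{1+\kappa/4}$, and (7) gives $\mathrm{ISE}(\widehat H)\ge n^{\kappa/5}$. ■

**Proof of Theorem 2.** The periodized kernel is jointly continuous in $(h,t)$. Comparing a Riemann sum with its integral gives $|k_h-1|\le2K(0)/h$. Also $v_h\ge\max(1,h^{-1}\int K^2)$, so $\|k_h\|_\infty\le Cv_h$.

Fix $\eta>0$. The set of $h$ with $\|k_h\|_\infty\ge e^\eta$ is bounded and is closed in $(0,\infty)$. On this set $v_h>1$, and $v_h\to\infty$ as $h\to0$, so $v_h$ is bounded away from one. It follows that

$$\|k_h\|_\infty\le e^\eta v_h^{C_\eta}\qquad\text{for all }h. \tag{18}$$

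Choose $h_0$ with $k_{h_0}$ nonconstant. A continuous nonconstant density on $\mathbb T$ has $\max k>\int k^2$. So there are $a,b>0$ and an arc of length $2a$ on which $k_{h_0}\ge e^bv_{h_0}$. The density of $X_1-X_2$ is at most $L$, so w.h.p. at least $ad$ of its coordinates lie in this arc.

Give these coordinates the bandwidth $h_0$ and the others $\infty$. Since $\|\widehat f_H\|^2\le V_H$, for $d\ge4(ab)^{-1}\log n$ we get

$$\mathrm{CV}(H)\le V_H\big(1-4e^{abd}/n^2\big)\le-2e^{abd/2}.$$

On the other hand, $\mathrm{CV}(\widehat H)\ge-2\|K_{\widehat H}\|_\infty$. Applying (18) with $\eta=ab/4$ gives $V_{\widehat H}\ge\exp\{abd/(4C_\eta)\}$. Finally, the kernel is nonnegative, so

$$\mathrm{ISE}(\widehat H)\ge\tfrac12\|\widehat f_{\widehat H}\|^2-\|f\|^2\ge\frac{V_{\widehat H}}{2n}-L.$$

The theorem follows for $C_K$ large enough. ■

**Proof of Theorem 3.** (a) By Hoeffding's inequality and A1, w.h.p. every difference $X_i-X_l$ has at least $d/4$ coordinates with $\cos\theta_j\ge1/2$. Write $H=\widehat H_{\rm var}$, and suppose that $V_H\le n^{1-\epsilon}$.

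We have $\sum_jw_j^2\le\sum_j\log(1+2w_j^2)\le\log n$. So the pair attaining $Q_H$ has at least $d/8$ coordinates with $\cos\theta_j\ge1/2$ and $w_j^2\le8\log n/d=o(1)$. For a small constant $s>0$, resetting such a $w_j$ to $s$ multiplies $k$ by at least $e^{s/2}$ and $v$ by at most $e^{3s^2}$.

Reset $\lfloor\epsilon\log n/(3s^2)\rfloor$ of them. If $s$ is small enough, the new bandwidth $H'$ lies in $\mathcal H_{\rm var}$ and has $Q_{H'}\ge n^3Q_H$. Now $-2Q_H\le\mathrm{CV}(H)\le\mathrm{CV}(\infty,\dots,\infty)=-1$, so $Q_H\ge1/2$. Therefore

$$\mathrm{CV}(H')\le n-4nQ_H<-2Q_H\le\mathrm{CV}(H),$$

a contradiction. Thus $V_H>n^{1-\epsilon}$. Since $\epsilon$ is arbitrary, (7) proves (a).

(b) We write $K_H$ as an average of kernels that involve few coordinates. This is a multiplicative form of Maurey's empirical method [13].

Let $H\in\mathcal H_{\rm peak}$. Since $k_h(0)\ge1+2w\ge e^w$, we have $\sum_jw_j\le\log n$. Also $h_j\ge1/(3n)$ for every $j$. Put

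$$p_j=\min(1,w_j\log n),\qquad\widetilde k_j=1+\frac{k_{h_j}-1}{p_j}\quad(w_j>0).$$

If $p_j<1$, then $|\widetilde k_j-1|\le3/\log n$. So each $\widetilde k_j$ is a density, and its maximum is at zero.

Form a random set $S$ by including each $j$ independently with probability $p_j$. Let $G_S(z)=\prod_{j\in S}\widetilde k_j(z_j)$. Then

$$\mathbf E_SG_S=K_H,\qquad\mathbf E_S|S|\le\log^2n,\qquad\mathbf E_S\|G_S\|^2=\prod_{j:\,w_j>0}\Big(1+\frac{v_{h_j}-1}{p_j}\Big)\le e^3V_H. \tag{19}$$

The last bound uses $(v_{h_j}-1)/p_j\le3w_j/\log n$ when $p_j<1$.

As a function of $w_j$, the factor $\widetilde k_j$ is bounded by $n$ and is $n^C$-Lipschitz in the supremum norm. Hence all products of $m$ such factors on distinct coordinates have a $1/n$-net of size at most $d^mn^{Cm^2}$. Apply Lemma 1 on this net with $x=C'm^2\log(nd)$, and sum over $m\ge1$. The approximation error is absorbed because $\|G_S\|\ge1$, and $W(1)=0$ covers $m=0$. Thus w.h.p., for all $H\in\mathcal H_{\rm peak}$ and all $S$,

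$$|W(G_S)|\le C\left(\frac{|S|^2\log(nd)\,\|G_S\|}n+\frac{|S|^4\log^2(nd)\,G_S(0)}{n^2}\right).$$

Now average over $S$. For the first term use the Cauchy–Schwarz inequality, (19) and $\mathbf E_S|S|^4\le C\log^8n$. For the second, reweight the law of $S$ by $G_S(0)/K_H(0)$. The inclusions remain independent, with probabilities at most $2p_j$, so $\mathbf E_S\{|S|^4G_S(0)\}\le CK_H(0)\log^8n\le Cn\log^8n$. With $\xi=(\log n)^4\log(nd)$, linearity of $W$ and the hypothesis give

$$|W(K_H)|\le C\left(\frac{\xi\sqrt{V_H}}n+\frac{\xi^2}n\right)=o(\mathcal R(H))$$

uniformly on $\mathcal H_{\rm peak}$. The same bound holds for $W(K_{\sqrt2H})$, because $\sqrt2H\in\mathcal H_{\rm peak}$ and $V_{\sqrt2H}\le V_H$.

Let $H^R$ be obtained from $H$ by setting the bandwidths outside $R$ to $\infty$. Then $f_H=f_{H^R}$ and $\mathcal R(H^R)\le\mathcal R(H)$. So (6), applied in dimension $r$, controls the $\nu$ terms in (11) and (12). Hence w.h.p. both $\mathrm{ISE}$ and $\mathrm{CV}+Z$ equal $(1+o(1))\mathcal R$ uniformly on $\mathcal H_{\rm peak}$.

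It remains to compare with unrestricted bandwidths. Since $g$ is fixed, $\inf_H\mathcal R(H)\to0$. A minimizer of $\mathcal R$ therefore has $H=H^R$ and $K_H(0)\le2^{r/2}V_H=o(n)$, so it lies in $\mathcal H_{\rm peak}$. Thus

$$\mathrm{ISE}(\widehat H_{\rm peak})=(1+o_P(1))\inf_H\mathcal R(H).$$

Finally, integrating out the irrelevant coordinates gives $\mathrm{ISE}(H)\ge\mathrm{ISE}(H^R)$, by Jensen's inequality. By (7) in dimension $r$, $\inf_H\mathrm{ISE}(H)=(1+o_P(1))\inf_H\mathcal R(H)$. ■
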